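\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\bmax}{b_{\max}}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\Dout}{D_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Bounded Edge Coloring of Bipartite Graphs\\
without Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turner proved that bounded edge coloring of bipartite graphs, a model of offline
crossbar scheduling, is {\sl NP}-complete and can be approximated with a worst-case
ratio of $3/2$. This paper gives simpler proofs of both results.
The approximation algorithm pairs off the edges at each vertex, colors one edge of
each pair greedily and leaves the rest to K\H{o}nig's theorem.
It needs no flow computation and no search for the optimal value, and its analysis
is a degree count. The hardness proof is a single reduction that uses four colors
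and gives distinct bounds to the edges at every input.
\end{abstract}

\section{Introduction}

In the {\sl bounded edge coloring problem}, every edge $e$ of a graph $G$ carries a
positive integer $b(e)$, called its {\sl bound}. We must give each edge an integer
color $c(e)\geq b(e)$, so that edges sharing a vertex get different colors.
The {\sl value} of such a coloring is its largest color, and $C^\ast$ denotes the
minimum value. We write $\bmax$ for the largest bound and $\Delta$ for the largest
vertex degree.

All graphs in this paper are bipartite and have at least one edge; parallel edges
are allowed. The two vertex classes are called {\sl inputs} and {\sl outputs}.
An instance meets the {\sl unique input bounds condition} if no two edges at the same
input have the same bound. The terminology comes from crossbar switches.
An edge stands for a packet that arrives at time $b(e)$ and crosses the switch at
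time $c(e)$, and the condition says that packets reach each input one at a time.

The problem was posed by Turner~\cite{turner}, whose two main results are these.
\begin{itemize}
\item {\sl Deciding whether $C^\ast$ is at most a given integer is NP-complete,
even under the unique input bounds condition.}
\item {\sl For every bipartite instance, a coloring of value at most $(3/2)C^\ast$
can be found in polynomial time.}
\end{itemize}

Turner obtains the ratio by cutting an optimal coloring in two at color
$\lfloor\bmax/2\rfloor$. His algorithm recovers a split with the same degree limits
from an integer flow, in a network whose minimum flow requirements depend on a trial
value for $C^\ast$. It then solves two ordinary edge coloring problems. The resulting
value is at most $C^\ast+\bmax/2$.
Recent work on coflow scheduling~\cite{coflow,rs} divides edges among many time
blocks with small additive error, at the price of linear programming and
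iterated rounding.

Our observation is that the ratio $3/2$ does not require a split that imitates an
optimal coloring. It is enough to halve the graph. Greedy coloring loses a factor of
two, so it can color one half within the colors $1,\ldots,C^\ast$, and the other half
needs only about $\Delta/2$ further colors. The tools are familiar ones.
Halving by alternation along paths and cycles underlies the Euler partitions of
Gabow~\cite{gabow}. Sorting the edges at a vertex before grouping them is a device
of Shmoys and Tardos~\cite{st}, and sorted pairs were recently used for open shop
scheduling in~\cite{openshop}. The greedy estimate is the usual count behind edge
coloring with $2\Delta-1$ colors. What we contribute is their combination for this problem.

Turner's hardness proof starts from Colbourn's theorem on partial latin
squares~\cite{colbourn} and has two stages, the second of which triples the number
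of colors to make the input bounds unique. Without that condition, closely related
problems were already known to be hard: timetabling~\cite{eis}, switch scheduling
with deadlines (see~\cite{shen}) and extension of partial edge
3-colorings~\cite{fiala}. We follow Fiala~\cite{fiala} in starting from
not-all-equal satisfiability, and Turner in using edges with high bounds to block colors.

Section 2 contains the reduction. Section 3 records the degree counts that we use as
lower bounds, and section 4 presents the algorithm and proves the ratio.
The last two do not depend on section 2.

\section{Complexity of Bounded Edge Coloring}

The decision problem is in {\sl NP}, as a coloring serves as a certificate.
For hardness we use {\sl not-all-equal 3-satisfiability}, which is
{\sl NP}-complete~\cite{schaefer}: given clauses of three literals each, decide whether
some truth assignment gives every clause both a true literal and a false one.
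We build a graph from two kinds of components.
\begin{itemize}
\item
For a variable $x$ that occurs $r$ times, with or without negation, form a cycle
$u_1,s_1,\bar u_1,t_1,\ldots,u_r,s_r,\bar u_r,t_r$.
Each $u_i$ is an input labeled $x$, each $\bar u_i$ is an input labeled $\bar x$,
and the $s_i$ and $t_i$ are outputs. Both cycle edges at $s_i$ have bound 3, and both
cycle edges at $t_i$ have bound 2. Join each $t_i$ to a new leaf by an edge of bound 4.
\item
For a clause, create an output $q$ and give it one {\sl literal edge} of bound 1 for
each of its literals. For the $i$-th occurrence of $x$, this edge goes to whichever
of $u_i,\bar u_i$ is labeled with the literal. Also attach to $q$ a path through two
new vertices, whose first edge has bound 3 and whose second has bound 4.
\end{itemize}
The graph is simple and bipartite, has maximum degree 4 and has size linear in the
number of clauses. The bounds at each input are distinct.

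Consider a coloring of value at most 4. The edges of bound 4 have color 4.
Hence the cycle edges at $s_i$ have colors 3 and 4, while those at $t_i$ have colors
2 and 3. Every output on a cycle therefore meets a cycle edge of color 3, so
these edges form one of the cycle's two perfect matchings. This leaves exactly two
ways to color the cycle, shown in Figure~\ref{cycle}, and we use them to encode the
value of $x$. In both, an input whose label is true has colors 1 and 4 free for a
literal edge, and an input whose label is false has colors 1 and 2 free.

\begin{figure}[h]
\centering
\begin{tabular}{l|cccc}
edge & $u_is_i$ & $s_i\bar u_i$ & $\bar u_it_i$ & $t_iu_{i+1}$\\ \hline
bound & 3 & 3 & 2 & 2\\
color when $x$ is true & 3 & 4 & 3 & 2\\
color when $x$ is false & 4 & 3 & 2 & 3
\end{tabular}
\caption{The two colorings of a variable's cycle (indices modulo $r$)}
\label{cycle}
\end{figure}

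The path attached to a clause output $q$ must be colored 3, 4. So the three literal
edges at $q$ take the colors 1, 2 and 4 in some order. The edge colored 4 belongs
to a true literal, and the edge colored 2 to a false one.

Conversely, suppose an assignment gives each clause a true and a false literal.
Color the cycles as in Figure~\ref{cycle}. In each clause, use color 4 for one true
literal, color 2 for one false literal and color 1 for the third literal.
Give all remaining edges colors equal to their bounds. No input has two literal
edges, so there are no conflicts.

Thus {\sl deciding whether $C^\ast\leq4$ is NP-complete, even for simple bipartite
graphs of maximum degree 4 with unique input bounds.}

\section{Lower Bounds}

List the edges in order of nonincreasing bound, breaking ties arbitrarily.
This list is fixed from now on. For an edge $e$ with endpoint $v$, let $p_v(e)$ be
the number of edges at $v$ that precede $e$ in the list. These edges and $e$ itself
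need distinct colors, all at least $b(e)$, so $C^\ast\geq b(e)+p_v(e)$. Define
\[
\Din=\max_{e=(u,v)}\bigl(b(e)+p_u(e)\bigr),\qquad
\Dout=\max_{e=(u,v)}\bigl(b(e)+p_v(e)\bigr),
\]
where $u$ is the input of $e$ and $v$ its output. Both numbers are at least $\bmax$.
The larger of the two is Turner's {\sl degree bound} $D$. The last edge at a vertex of
maximum degree shows that $D\geq\Delta$. Hence
\begin{equation}\label{lower}
\Din,\ \Dout,\ \Delta\ \leq\ D\ \leq\ C^\ast .
\end{equation}

\section{An Approximate Algorithm}

We use one outside result, K\H{o}nig's theorem~\cite{konig}: the edges of a bipartite
multigraph with all degrees at most $d$ can be properly colored with $d$ colors.
The usual alternating path proof finds such a coloring in polynomial time.
With it, we prove the following.
\begin{quote}
{\sl For every bipartite instance, a coloring of value at most
$(\Din+\Dout+\Delta)/2$ can be found in polynomial time.}
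\end{quote}
By~\eqref{lower}, this value is at most $(3/2)D\leq(3/2)C^\ast$.

Let $\eps=0$ if $\Delta$ is even and $\eps=1$ if $\Delta$ is odd, and put
$T=\lfloor(\Din+\Dout-\eps)/2\rfloor$. The {\sl pairing method} has four steps.
The first serves only to avoid a rounding loss when $\Delta$ is odd.
\begin{enumerate}
\item
If $\eps=1$, go through the list and {\sl set aside} each edge that shares no endpoint
with an edge already set aside.
\item
At every vertex, pair the remaining edges in list order: the first with the second,
the third with the fourth, and so on. Mark each remaining edge {\sl red} or {\sl blue}
so that every pair has one edge of each kind.
\item
Take the red edges in list order. Give each edge $e$ the least color $\geq b(e)$
that appears at neither of its endpoints.
\item
Use K\H{o}nig's theorem to color all other edges with
$T+1,\ldots,T+(\Delta+\eps)/2$.
\end{enumerate}

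To carry out the marking in step 2, regard the remaining edges as nodes and the pairs
as links. A node has at most one link formed at an input and at most one formed at an
output. The components are therefore paths and even cycles, and we mark their
nodes alternately. Figure~\ref{run} shows an example.

\begin{figure}[h]
\centering
\begin{tabular}{l|ccccccccc}
edge  & $fS$ & $gU$ & $hR$ & $fS$ & $gQ$ & $hQ$ & $fP$ & $gP$ & $hP$\\ \hline
bound & 3 & 3 & 3 & 2 & 2 & 2 & 1 & 1 & 1\\
mark  & aside & aside & aside & red & blue & red & blue & red & blue\\
color & 3 & 3 & 4 & 2 & 4 & 2 & 4 & 1 & 3
\end{tabular}
\caption{The pairing method on a graph with inputs $f,g,h$, where
$\Din=\Dout=\Delta=3$ and $T=2$}
\label{run}
\end{figure}

First, we show that step 3 uses no color above $T$. Let $e=(u,v)$ be red.
Count the edges that precede $e$ at $u$ and were not set aside, and add the same
count at $v$. The total is at most
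\[
p_u(e)+p_v(e)-\eps\ \leq\ \Din+\Dout-2b(e)-\eps,
\]
because when $\eps=1$, step 1 passed over $e$ on account of a preceding edge that was
set aside at $u$ or $v$. At each endpoint, the edges counted consist of complete pairs
and possibly the blue partner of $e$. So at most half of them are red. Only these red
edges can deny a color to $e$, and therefore
\[
c(e)\ \leq\ b(e)+\frac{\Din+\Dout-2b(e)-\eps}{2}\ =\ \frac{\Din+\Dout-\eps}{2}.
\]
As $c(e)$ is an integer, $c(e)\leq T$.

Second, we show that step 4 is legal. A vertex of degree $d$ has at most $\eps$ edges
set aside, so it has at least $\lfloor(d-\eps)/2\rfloor$ pairs, each containing a red
edge. Since $\Delta+\eps$ is even, the number of its edges left for step 4 is at most
\[
d-\lfloor(d-\eps)/2\rfloor\ =\ \lceil(d+\eps)/2\rceil\ \leq\ (\Delta+\eps)/2 .
\]
So K\H{o}nig's theorem applies. The colors of step 4 exceed those of step 3.
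They also respect every bound, since $\Din,\Dout\geq\bmax$ gives $T+1\geq\bmax$.

Each step takes polynomial time, and the largest color is at most
$T+(\Delta+\eps)/2\leq(\Din+\Dout+\Delta)/2$. This completes the proof.

\section{Closing Remarks}

The proof gives more than the ratio, since it shows that $C^\ast\leq(3/2)D$ for every
bipartite instance. The constant in this inequality cannot be lowered. A path whose
four edges have bounds $2,1,1,2$ has $D=2$, yet it needs three colors, because with two
colors both middle edges would get color 1. We do not claim that $3/2$ is the best
ratio attainable relative to $C^\ast$. Section 2 excludes only ratios below $5/4$,
assuming {\sl P}${}\neq{}${\sl NP}.

Under the unique input bounds condition, the pairing method also meets Turner's
intermediate estimate $C^\ast+\bmax/2$. The edges preceding $e$ at its input then have
distinct bounds among $b(e)+1,\ldots,\bmax$, so $\Din=\bmax$, and the estimate follows
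from~\eqref{lower}. For arbitrary bounds our additive guarantee is $D+\Delta/2$.
In that case we do not recover his estimate, and a comparison with $D$ alone cannot
yield it. To see this, join one output to each of three inputs by two edges of bound 1,
and give each input four edges of bound 3 to new leaves. Here $D=6$.
Some input has no edge colored 1 or 2, so $C^\ast\geq8>D+\bmax/2$.

\begin{thebibliography}{99}

\bibitem{coflow}
Cherniavskii, M., A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov and
A. Shekhovtsov. ``Improved approximations for coflow scheduling via iterated rounding
and stable matchings,'' arXiv:2610.16068, 2026.

\bibitem{openshop}
Cherniavskii, M., M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov and A. Shekhovtsov.
``Closing open shop up to constant factors,'' arXiv:2611.38982, 2026.

\bibitem{colbourn}
Colbourn, C. J. ``The complexity of completing partial latin squares,''
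{\sl Discrete Applied Mathematics} 8 (1984), pp.~25--30.

\bibitem{eis}
Even, S., A. Itai and A. Shamir. ``On the complexity of timetable and multicommodity
flow problems,'' {\sl SIAM Journal on Computing} 5 (1976), pp.~691--703.

\bibitem{fiala}
Fiala, J. ``NP completeness of the edge precoloring extension problem on bipartite
graphs,'' {\sl Journal of Graph Theory} 43 (2003), pp.~156--160.

\bibitem{gabow}
Gabow, H. N. ``Using Euler partitions to edge color bipartite multigraphs,''
{\sl International Journal of Computer and Information Sciences} 5 (1976), pp.~345--355.

\bibitem{konig}
K\H{o}nig, D. ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und
Mengenlehre,'' {\sl Mathematische Annalen} 77 (1916), pp.~453--465.

\bibitem{rs}
Rohwedder, L. and L. Schnaars. ``3.415-approximation for coflow scheduling via iterated
rounding,'' arXiv:2502.21197, 2025.

\bibitem{schaefer}
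Schaefer, T. J. ``The complexity of satisfiability problems,''
{\sl Proc.\ ACM Symposium on Theory of Computing}, 1978, pp.~216--226.

\bibitem{shen}
Shen, X., J. Lou, W. Liang and J. Luo. ``Deadline guaranteed packet scheduling for
overloaded traffic in input-queued switches,''
{\sl Theoretical Computer Science} 409 (2008), pp.~477--485.

\bibitem{st}
Shmoys, D. B. and \'E. Tardos. ``An approximation algorithm for the generalized
assignment problem,'' {\sl Mathematical Programming} 62 (1993), pp.~461--474.

\bibitem{turner}
Turner, J. ``The bounded edge coloring problem and offline crossbar scheduling,''
WUCSE-2015-07, arXiv:1512.09002, 2015.

\end{thebibliography}

\end{document}
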